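# Quiet Planting of an Optimal Solution in Random Quadratic Assignment Instances with Gaussian Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the random quadratic assignment problem (QAP) of size $n$ with independent Gaussian flows and independent, identically distributed, bounded distances. For every fixed $\lambda>0$ we give a randomized algorithm, using polynomially many real arithmetic operations, which outputs an instance together with a permutation. The permutation is the exact optimum with probability at least $1-\lambda/2-o(1)$. On this event, the probability of any set of instances is at most $1/\lambda$ times its probability in the random model, plus $2^{-n}$. Hence a heuristic which solves the generated instances also solves random ones, with a constant-factor loss in success probability. The algorithm samples the flows from a convex cone defined by a linearization of the objective function. The results are asymptotic, and no certificate of optimality is produced.

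**Key words:** Test instances, Quadratic assignment, Quiet planting, Average-case hardness

## 1. Introduction

Let $W=(w_{ij})$ be a flow matrix and $D=(d_{ij})$ a symmetric distance matrix, both of order $n$. The *quadratic assignment problem* asks for a permutation $p$ minimizing

$$f(p)=\sum_{i<j}w_{ij}d_{p(i)p(j)}.$$

Write $f_0$ for the minimum and $f_{\rm ave}$ for the average of $f$. As in Palubeckis (1999), we measure the quality of a solution by $K=100(f(p)-f_0)/(f_{\rm ave}-f_0)$.

Two kinds of artificial instances are used to test heuristics. Instances with independent random entries, such as those of Taillard (1991), are difficult and have no built-in structure, but for large $n$ their optima are unknown. Special generators (Palubeckis, 1988, 1999, 2000; Li and Pardalos, 1992) supply an optimum, but their instances have a special form. The optimal value for the generator of Palubeckis (1988), for example, can be found by linear programming (Cyganski, Vaz and Virball, 1994).

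Palubeckis (1999) proved that the output sets of his generators are hard in the worst case. Mandrà et al. (2023) used a cryptosystem to obtain planted Ising instances. Neither approach relates the behaviour of a heuristic on the generated instances to its behaviour on ordinary ones. This raises the question of whether ordinary random instances can be generated together with their optimal solutions.

For solutions which need not be optimal, this idea is known as *quiet planting* (Juels and Peinado, 2000; Achlioptas and Coja-Oghlan, 2008; Krzakala and Zdeborová, 2009). The closest results for the QAP concern two Gaussian matrices with correlation $\rho$ along a hidden permutation (Ganassali, 2022; Wu, Xu and Yu, 2022, 2023). If $n\rho^2\ge(4+\varepsilon)\log n$, the hidden permutation is optimal, but the law of the instance is asymptotically singular to the random model. If $n\rho^2\le(4-\varepsilon)\log n$, the instance looks random, but the hidden permutation is unrelated to the optimum.

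In this paper we obtain exact optimality and a bounded density ratio simultaneously, for Gaussian flows and independent, identically distributed, bounded distances. Our generator returns the unique optimum with probability at least $1-\lambda/2-o(1)$. On that event its law is at most $1/\lambda$ times the law of a random instance and its optimum, up to an error $2^{-n}$ (Theorem 1). No complexity assumption is used. Random instances are believed to be hard even to approximate closely; Du, Gong and Huang (2023) prove this for stable and online algorithms in the related model of dense random graphs.

The main difficulty is that a permutation planted at the level of the random optimum has to be protected against rearrangements of up to $n^{1/2+o(1)}$ objects. Testing all such rearrangements is itself a quadratic problem. We impose only the linearized conditions, which define a convex cone with a polynomial-time membership test. We then prove that almost all of the Gaussian measure of this cone, at the relevant level, satisfies the true conditions.

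Section 2 contains definitions and tools. Section 3 compares linearized and true local optimality. Section 4 deals with distant permutations. The generator and the main theorem are presented in Section 5, and Section 6 lists open questions.

## 2. Definitions and preliminaries

Logarithms are natural and $n$ is large. We write $\tilde O(x)$ for a quantity of absolute value at most $x\log^Cn$, where $C$ is an absolute constant. All estimates are uniform in the matrices and permutations involved.

DEFINITION 1. Let $\nu$ be a samplable law, possibly depending on $n$, with mean $\bar d$, variance $\varsigma^2>0$ and support in $[\bar d-\varsigma\log n,\bar d+\varsigma\log n]$. In a *random instance* $(W^\circ,D^\circ)$ all entries with $i<j$ are independent, the flows are standard normal, and the distances have law $\nu$. An optimal permutation of this instance is denoted by $p^\circ$.

Let $N=\binom n2$. We identify symmetric matrices having zero diagonal with vectors in $\mathbb R^N$. Put $b_{ij}=(d_{ij}-\bar d)/\varsigma$ for $i\ne j$, $b^\pi_{ij}=b_{\pi(i)\pi(j)}$ and $v=b/|b|$. For $A=-W$, minimizing $f(\pi)$ is the same as maximizing

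$$r_\pi=\frac{\langle A,b^\pi\rangle}{|A||b|}.$$

We write $r$ for $r_{\rm id}$. In Sections 3 and 4, $A$ is a standard Gaussian vector. We use the parameters

$$m=\sqrt n\,e^{-1.2\sqrt{\log n}},\qquad k_0=\lfloor\sqrt n\,e^{1.15\sqrt{\log n}}\rfloor,\qquad \eta=k_0/n,$$

$$\rho_*=\sqrt{2\log (n!)/N},\qquad \mu_*=\sqrt n\,\rho_*,\qquad I=[\rho_*-1/n,\ \rho_*+\eta/\sqrt n\,].$$

They satisfy

$$\mu_*^2=4\log n-4+o(1),\qquad \tilde O(n^{-1/2})=o(\eta),\qquad \tilde O(m\eta)=o(1).\tag{1}$$

For a permutation $\sigma$, let $S(\sigma)$ be the set of moved points, $|\sigma|=|S(\sigma)|$ and $F(\sigma)=n-|\sigma|$. Let $E(\sigma)$ be the set of pairs meeting $S(\sigma)$. Define

$$\zeta(\pi)=\max\Big\{\eta,\ \max_{i,j}\frac1n\Big|\sum_l b_{il}b_{j\pi(l)}\Big|\Big\}.$$

DEFINITION 2. A permutation $\sigma$ is *near* if $0<|\sigma|\le k_0$. A permutation $\pi$ is *remote* if $F(\pi)<n^{2/3}$ and $\zeta(\pi)\le n^{-1/5}$. It is *locally optimal* if $r_{\pi\sigma}\le r_\pi$ for all near $\sigma$.

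DEFINITION 3. The matrix $D$ is *regular* if the following hold.

- (R1) $|\sum_l b_{il}b_{jl}-n\delta_{ij}|\le\sqrt n\log^3n$ for all $i,j$.
- (R2) For every $\sigma$, both $\sum_{e\in E(\sigma)}(b_e^2-1)$ and $\sum_{e\in E(\sigma)}b_eb^\sigma_e$ have absolute value at most $|\sigma|\sqrt n\log^3n$.
- (R3) At most $n!\exp(-n^{0.55})$ permutations with $F(\pi)<n^{2/3}$ fail to be remote.

LEMMA 1. *The matrix $D^\circ$ is regular with probability $1-o(1)$. Moreover, for every $\pi$ and $t\ge\eta$,*

$$\Pr\{\zeta(\pi)>(F(\pi)+1)/n+t\}\le2n^2\exp\big(-nt^2/(16\log^4n)\big).\tag{2}$$

*Proof.* Changing one entry of $b$ changes each of the sums above by at most $4\log^2n$, so the bounded differences inequality applies. The sums defining $\zeta$ involve at most $2n$ entries and have mean between $0$ and $F(\pi)+1$. This gives (2), and (R1) follows in the same way. Markov's inequality and (2) give (R3).

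For $|\sigma|=k$, the sums in (R2) involve at most $kn$ entries and have mean between $0$ and $k$. Each violates its bound with probability at most $2\exp(-k\log^2n/32)$, and there are at most $n^k$ such permutations. □

Next we linearize the objective function. Let $u_{ij}\in\mathbb R^N$ have entry $b_{jl}/\sqrt n$ at the pair $\{i,l\}$ for each $l\ne i$, and zero elsewhere. Put

$$y_\sigma=(b^\sigma-b)/\sqrt n,\qquad \ell_\sigma=\sum_{i\in S(\sigma)}(u_{i\sigma(i)}-u_{ii}).$$

Both vectors have entries $\tilde O(n^{-1/2})$ and vanish outside $E(\sigma)$. They agree at every pair not contained in $S(\sigma)$. Their entries at $\{i,l\}$ depend on $\sigma$ only through $\sigma(i)$ and $\sigma(l)$. Condition (R1) gives

$$\langle u_{ij},u_{ij'}\rangle=\delta_{jj'}+\tilde O(n^{-1/2}),\qquad \langle u_{ij},u_{i'j'}\rangle=\tilde O(1/n)\quad(i\ne i'),\tag{3}$$

as well as $\langle b,u_{ij}\rangle=\sqrt n\,\delta_{ij}+\tilde O(1)$ and $|b|^2=N(1+\tilde O(n^{-1/2}))$. Hence, for $x\in\{\ell,y\}$ and near $\sigma$ with $|\sigma|=k$,

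$$|x_\sigma|^2=2k(1+\tilde O(\eta)),\qquad \langle v,x_\sigma\rangle=-k\sqrt{n/N}\,(1+\tilde O(\eta)),\tag{4}$$

$$\langle u_{ii},x_\sigma\rangle=\begin{cases}-1+\tilde O(\eta),&i\in S(\sigma),\\ \tilde O(k/n),&i\notin S(\sigma).\end{cases}\tag{5}$$

The vector $\sum_i c_iu_{ii}$ has entries $(c_i+c_l)b_{il}/\sqrt n$. So the matrix $U$ with columns $u_{11},\dots,u_{nn}$ satisfies $\|U\|^2\le3$.

Define the convex cones

$$\mathcal L=\{A:\langle A,\ell_\sigma\rangle\le0\text{ for all near }\sigma\},\qquad \mathcal Y=\{A:\langle A,y_\sigma\rangle\le0\text{ for all near }\sigma\}.$$

Thus $A\in\mathcal Y$ means that the identity is locally optimal. For a standard Gaussian vector $G\in\mathbb R^N$ and $x\in\{\ell,y\}$ put

$$Z_x=\max_{\sigma\ \rm near}\frac{\langle G,x_\sigma\rangle}{|\sigma|},\qquad P(\mu)=\Pr\{Z_\ell\le\mu\},\qquad P_*=P(\mu_*).$$

We use three classical facts.

- (G1) (Slepian, 1962) Let $X,X'$ be centred Gaussian vectors with equal variances and $\mathbb EX_iX_j\le\mathbb EX'_iX'_j$ for all $i,j$. Then $\Pr\{X_i\le t_i\ \forall i\}\le\Pr\{X'_i\le t_i\ \forall i\}$.
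- (G2) (Prékopa, 1973) If $\mathcal C\subset\mathbb R^N\times\mathbb R$ is convex, then $\Pr\{(G,\mu)\in\mathcal C\}$ is log-concave in $\mu$. In particular, $P$ is log-concave.
- (G3) (Nelson, 1973) Let $G_1,G_2$ be jointly Gaussian standard vectors with $\|\mathbb EG_1G_2^T\|\le\varrho\le1$. Then, for measurable $\mathcal E_1,\mathcal E_2$,
$$\Pr\{G_1\in\mathcal E_1,G_2\in\mathcal E_2\}\le(\Pr\{G_1\in\mathcal E_1\}\Pr\{G_2\in\mathcal E_2\})^{1/(1+\varrho)}.$$

## 3. Local optimality

In this section $D$ is fixed and satisfies (R1). We first bound the probability of the linearized conditions from below.

LEMMA 2. *We have $P_*\ge\exp(-\tilde O(m))$, and $\log P$ has Lipschitz constant $\tilde O(m)$ on $[\mu_*-1/\log n,\infty)$.*

*Proof.* Define $\mu_0>0$ by $ne^{-\mu_0^2/4}=11/4$. By (1), $\mu_*-\mu_0\ge0.01/\sqrt{\log n}$. Put

$$\alpha_i=\langle G,u_{ii}\rangle+\mu_0/2,\qquad \beta_{ij}=\langle G,u_{ij}\rangle-\mu_0/2\quad(i\ne j).$$

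Then $\langle G,\ell_\sigma\rangle-\mu_0|\sigma|=\sum_{i\in S(\sigma)}(\beta_{i\sigma(i)}-\alpha_i)$. We show that all cycles of positive weight can be removed by increasing $O(m)$ of the $\alpha_i$.

Let $c=1.2$ and $L=\lceil\log^2n\rceil$. With a sequence $i_1,i_2,\dots$ associate the numbers $t_1,s_1,t_2,s_2,\dots$ given by

$$s_0=0,\qquad t_j=c+\alpha_{i_j}-s_{j-1},\qquad s_j=c+\beta_{i_ji_{j+1}}-t_j.$$

Thus $s_j$ is the $j$th partial sum of the weights $\beta-\alpha$. Call a sequence of distinct indices *bad* in each of these cases:

1. Its length is $k\le L$, the first $2k-2$ numbers are nonnegative, and $t_k<0$.
2. Its length satisfies $2\le k\le L$, and with $i_{k+1}=i_1$ the first $2k$ numbers are nonnegative.
3. Its length is $L+1$, and the first $2L$ numbers are nonnegative.

Suppose for a moment that the $\alpha$'s and $\beta$'s are independent standard normal variables, with density $\varphi$. The associated numbers then form a Markov chain with transition density $\varphi(z+z'-c)$. On $L^2(0,\infty)$ this kernel has squared Hilbert–Schmidt norm

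$$\int_0^\infty z\varphi(z-c)^2dz\le\frac{c\sqrt\pi+e^{-c^2}/2}{2\pi}<0.36.$$

The initial density $\varphi(z-c)$ and the one-step survival probability $\int_0^\infty\varphi(z+z'-c)dz'$ both belong to $L^2(0,\infty)$. So the first $j$ numbers are nonnegative with probability $O(0.6^j)$.

Now return to the actual law. Let $\Omega$ be the event that $|\langle G,u_{ij}\rangle|\le\log n$ for all $i,j$; its probability is $1-o(1)$. By (3), any $2L$ or fewer of these variables have, in this range, a joint density at most twice the standard one. The shifts by $\pm\mu_0/2$ contribute the likelihood ratio

$$\exp\Big(\frac{\mu_0}2\Big(\sum\alpha-\sum\beta\Big)-\frac{j\mu_0^2}8\Big),$$

where $j$ is the number of variables used. In case 1 we have $\sum\alpha-\sum\beta=t_k-c<-c$. In cases 2 and 3 this difference is nonpositive. Since $\frac{11}4\cdot0.36=0.99$, the expected number of bad sequences on $\Omega$ is

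$$O\Big(\big(e^{\mu_0^2/8-c\mu_0/2}+1\big)\sum_k0.99^k+n\cdot0.99^L\Big)=O(m).$$

Let $T$ be the set of first indices of bad sequences. With probability at least $1/2$, the event $\Omega$ holds and $|T|\le Cm$, for a constant $C$.

Subtract $3\log n$ from the weight of each arc leaving a point of $T$. We claim that on $\Omega$ no cycle of positive weight remains. Otherwise, rotate such a cycle so that all its new partial sums are nonnegative. Then $i_1\notin T$, because the original weights are at most $2\log n$. All the original partial sums $s_j$ are also nonnegative. Hence the cycle or one of its initial segments is bad, so $i_1\in T$, a contradiction.

Let $z_T=3\log n\sum_{i\in T}u_{ii}$ and $\mu_1=\mu_0+n^{-1/3}$. By the claim and (5), with probability at least $1/2$ there is a set $T$ with $|T|\le Cm$ such that

$$\langle G+z_T,\ell_\sigma\rangle\le\mu_1|\sigma|\quad\text{for all near }\sigma.$$

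For a fixed $T$, a change of measure and the Cauchy–Schwarz inequality bound the probability of this event by $P(\mu_1)^{1/2}e^{|z_T|^2/2}$. There are $\exp(\tilde O(m))$ sets $T$, and $|z_T|^2=\tilde O(m)$. Therefore $P(\mu_1)\ge\exp(-\tilde O(m))$. Both assertions follow, since $\log P$ is nondecreasing, concave and nonpositive. □

The next lemma shows that imposing both families of constraints costs hardly more than imposing either one.

LEMMA 3. *There is $C_n=\tilde O(1)$ such that, for $x\in\{\ell,y\}$, every $\mu>0$, and a standard normal $g$ independent of $G$,*

$$\Pr\Big\{Z_x\le(1-C_n\eta)\mu-\frac{C_n|g|}{\sqrt n}\Big\}\le\Pr\Big\{\max(Z_\ell,Z_y)\le(1+C_n\eta)\mu+\frac{C_n|g|}{\sqrt n}\Big\}.$$

*Proof.* Consider near permutations $\sigma,\tau$ with $k=|\sigma|\le k'=|\tau|$, which differ at $h$ points. Then $k'-k\le h\le2k'$. Put $\Gamma=h\sqrt{k/k'}$. By (3),

$$|\ell_\sigma-\ell_\tau|^2=(2+o(1))h,\quad \big||\ell_\sigma|^2-|\ell_\tau|^2\big|=O(h),\quad |\langle\ell_\sigma,\ell_\tau\rangle|\le(2+\tilde O(\eta))k.\tag{6}$$

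We consider two modifications of these vectors: exchanging $\ell$ and $y$, and appending a coordinate $\kappa|\sigma|$ (respectively $\kappa|\tau|$), where $\kappa=\tilde O(n^{-1/2})$. Each has the following properties.

- Applied to one or both vectors, it changes their inner product by $\tilde O(kk'/n)$ and their squared norms by $\tilde O(k^2/n)$ and $\tilde O(k'^2/n)$.
- Applied to both vectors, it changes the first two quantities in (6) by $\tilde O(k'h/n)$.

For the appended coordinate this is immediate. For the exchange, the inner product is affected only at pairs with one end in $S(\sigma)$ and the other in $S(\tau)$. The first two quantities in (6) are affected only at pairs with one end among the $h$ points of disagreement and the other in $S(\sigma)\cup S(\tau)$. In particular, (6) also holds for $y$.

It follows that a modification changes the cosine of the angle between the two vectors by $\tilde O(\sqrt{kk'}/n)$. If $h\ge k'/10$, this is $\tilde O(\Gamma/n)$. If $h<k'/10$ and both vectors are modified, the change is again $\tilde O(\Gamma/n)$. Indeed,

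$$1-\cos(z,z')=\frac{|z-z'|^2-(|z|^2-|z'|^2)^2/(|z|+|z'|)^2}{2|z||z'|}.$$

The numerator is $O(h)$ and changes by $\tilde O(kh/n)$. The denominator has order $k$ and changes by a factor $1+\tilde O(k/n)$.

Let $\tilde x$ be the member of $\{\ell,y\}$ other than $x$. For near $\sigma$ and $j\in\{0,1\}$ define

$$\xi_{\sigma,j}=(x_\sigma,\ j\kappa_1|\sigma|),\qquad z_{\sigma,0}=x_\sigma,\qquad z_{\sigma,1}=\tilde x_\sigma.$$

Call a pair of indices $(\sigma,j),(\tau,j')$ *exceptional* if $j\ne j'$ and $h<k'/10$. For such a pair $\cos(x_\sigma,x_\tau)\ge0.9$, and the appended coordinate lowers this cosine by at least $\kappa_1^2k/5$. The exchange alters it by $\tilde O(k/n)$, independently of $\kappa_1$. So we can fix $\kappa_1=\tilde O(n^{-1/2})$ such that the vectors corresponding to any pair of indices satisfy

$$\cos(z,z')-\cos(\xi,\xi')\ge\begin{cases}k/n&\text{for exceptional pairs},\\-\tilde O(\Gamma/n)&\text{otherwise}.\end{cases}\tag{7}$$

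Now lift every $z$ to $\hat z=(z,\kappa_2|z|^2)$, with $\kappa_2=\tilde O(n^{-1/2})$. Name the vectors of a pair so that $Q=|z|^2\le Q'=|z'|^2$. Then

$$\cos(\hat z,\hat z')=\frac{\cos(z,z')+\kappa_2^2\sqrt{QQ'}}{\sqrt{(1+\kappa_2^2Q)(1+\kappa_2^2Q')}}.$$

If the numerator is negative, lifting increases the cosine by at least $\kappa_2^2\sqrt{QQ'}\ge\kappa_2^2\Gamma/2$. Otherwise bound the denominator by $1+\kappa_2^2(Q+Q')/2$. The increase is then at least $\kappa_2^2J/(1+\kappa_2^2(Q+Q')/2)$, where

$$J=\frac{Q|z-z'|^2+(Q'-Q)(Q-\langle z,z'\rangle)}{2\sqrt{QQ'}}.$$

Here $Q-\langle z,z'\rangle\ge-\tilde O(\eta k)$. For a nonexceptional pair we have $|z-z'|^2=(2+o(1))h$ and $Q'-Q=O(h)$, so $J\ge(1-o(1))\Gamma$. For an exceptional pair $J\ge-\tilde O(\eta k)$, so the cosine falls by at most $o(k/n)$. By (7), a sufficiently large $\kappa_2=\tilde O(n^{-1/2})$ gives $\cos(\hat z,\hat z')\ge\cos(\xi,\xi')$ for all pairs.

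Apply (G1) to the inner products of $(G,g)$ with the normalized vectors $\xi_{\sigma,j}$ and $\hat z_{\sigma,j}$, using the thresholds $\mu\sqrt{|\sigma|/2}$. Before normalization, all these vectors have norm $\sqrt{2|\sigma|}(1+\tilde O(\eta))$ and last coordinate $\tilde O(|\sigma|/\sqrt n)$. This yields the stated inequality. □

Restrict the left side of Lemma 3 to $|g|\le\log n$, and bound the right side by Lemma 2. Using (1), we obtain

$$\Pr\{Z_x\le\mu_*+t\}\le(1+o(1))P_*e^{\tilde O(m)t}\qquad(t\ge0,\ x\in\{\ell,y\}).\tag{8}$$

To pass from $G$ to $A$, write

$$A/|A|=rv+\sqrt{1-r^2}\,\omega,\qquad G=\chi\omega+g'v.\tag{9}$$

Here $\omega$ is uniform on the unit sphere of $v^\perp$, $\chi^2$ is chi-squared with $N-1$ degrees of freedom, and $g'$ is standard normal. The variables $r,\omega,\chi,g'$ are independent. Thus $G$ is standard Gaussian and independent of $r$.

LEMMA 4. *Uniformly for $r\in I$, both $\Pr\{A\in\mathcal L\mid r\}$ and $\Pr\{A\in\mathcal L\cap\mathcal Y\mid r\}$ equal $(1+o(1))P_*$.*

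*Proof.* Define $Z_x^\perp$ like $Z_x$, with $\chi\omega$ in place of $G$, and let $Z^\perp=\max(Z_\ell^\perp,Z_y^\perp)$. By (4), $|Z_x-Z_x^\perp|\le2|g'|/\sqrt n$. Restricting to $|g'|\le\log n$ shows that (8) also holds for $Z_\ell^\perp$.

Let $0\le t=\tilde O(\eta)$. Apply Lemma 3 with $x=\ell$ and $(1+C_n\eta)\mu=\mu_*-t-\eta$. By Lemma 2, its left side is at least $(1-o(1))P_*$. The variable $Y=(C_n|g|+2|g'|)/\sqrt n$ is independent of $Z^\perp$, so

$$(1-o(1))P_*\le\Pr\{Z^\perp\le\mu_*-t-\eta+Y\}\le\Pr\{Z^\perp\le\mu_*-t\}+2P_*\,\mathbb E[e^{\tilde O(m)Y};Y>\eta].$$

The last expectation is $o(1)$. Hence

$$(1-o(1))P_*\le\Pr\{Z^\perp\le\mu_*-t\}\le\Pr\{Z_\ell^\perp\le\mu_*+t\}\le(1+o(1))P_*.\tag{10}$$

The condition $\langle A,x_\sigma\rangle\le0$ is equivalent to

$$\langle\chi\omega,x_\sigma\rangle\le-\chi r(1-r^2)^{-1/2}\langle v,x_\sigma\rangle.$$

By (4), the right side is $(\mu_*+\tilde O(\eta))|\sigma|$ when $|\chi-\sqrt N|\le\sqrt n$. The complementary event has probability $e^{-\Omega(n)}=o(P_*)$. Now apply (10). □

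## 4. Distant permutations

In Lemmas 5 and 6 the matrix $D$ is fixed and regular. By (R2), the vectors $b^\pi$ are distinct and

$$q_\pi:=\langle b,b^\pi\rangle/|b|^2=(F(\pi)/n)^2+\tilde O(n^{-1/2}).\tag{11}$$

LEMMA 5. *Given $r\in I$, with conditional probability at least $1-e^{-\sqrt n}$ every $\pi$ with $|\pi|>k_0$ and $r_\pi\ge r$ is remote and satisfies $r_\pi\in I$.*

*Proof.* Put $k=|\pi|$. We distinguish two cases.

*Case 1: $k_0<k\le n/\sqrt{\log n}$.* As in Wu, Xu and Yu (2022), we separate the part of the gain which depends only on $S=S(\pi)$. Let $e_S$ and $e_\pi$ be the restrictions of $b/\sqrt n$ and $b^\pi/\sqrt n$ to $E(\pi)$, so that $y_\pi=e_\pi-e_S$. Let $\delta$ denote any quantity of size $O(k/n)+\tilde O(n^{-1/2})$. By (R2),

$$|e_S|^2=|e_\pi|^2=(1+\delta)k,\qquad\langle e_S,e_\pi\rangle=\delta k,\qquad\langle v,y_\pi\rangle=-(1+\delta)k\sqrt{n/N}.$$

In (9), the event $\{\chi\ge\sqrt N,\ g'\le0\}$ is independent of $A$ and has probability at least $1/5$. On this event, $r_\pi\ge r$ implies

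$$X_S+V_\pi\ge(1+\delta)\mu_*k,\qquad\text{where }X_S=-\langle G,e_S\rangle,\ V_\pi=\langle G,e_\pi\rangle.\tag{12}$$

It therefore suffices to bound the probability that (12) holds for some $\pi$.

Suppose $k\le n^{0.95}$, and put $c_\pm=\mu_*/2\pm1.1$. The probability that $X_S>c_-k$ for some $S$ of size $k$ is at most

$$(en/k)^ke^{-kc_-^2/2+o(k)}\le\big(O(\sqrt n\,e^{1.1\sqrt{\log n}}/k)\big)^k\le e^{-k}.$$

If $X_S\le c_-k$, then (12) gives $c_-X_S+c_+V_\pi\ge(c_-^2+c_+^2-o(1))k$. The left side has variance $(c_-^2+c_+^2+o(1))k$, and $(c_-^2+c_+^2)/2=\log n+0.21+o(1)$. A union bound over at most $n^k$ permutations gives $e^{-k/5}$.

Suppose $k>n^{0.95}$. Then (12) implies $X_S\ge\mu_*k/4$ or $V_\pi\ge0.74\mu_*k$. The corresponding union bounds are $(n^{0.05-1/8+o(1)})^k$ and $(n^{1-1.09})^k$. Summing over $k$, Case 1 contributes $O(e^{-k_0/5})$.

*Case 2: $k>n/\sqrt{\log n}$.* For $r'\ge r$, the standard bound on a spherical cap, applied to $\omega$, gives

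$$\Pr\{r_\pi\ge r'\mid r\}\le\exp\Big(-\frac{(N-1)(r'-q_\pi r)^2}{2(1-q_\pi^2)}\Big).\tag{13}$$

Put $F=F(\pi)$ and $z=F/n$. By (11), for $r'=r$ this bound is at most

$$\exp\Big(-\frac{1-z^2}{1+z^2}\log n!+\tilde O(\sqrt n)\Big).\tag{14}$$

There are at most $n!/F!$ permutations with $F$ fixed points. Also

$$\frac{1-z^2}{1+z^2}\ge1-z+\frac{z(1-z)^2}2,\qquad z\log n!-\log F!\le F\log\frac1z+O(\log n).$$

So their total contribution is at most

$$\exp\Big(-F\Big[\frac{(1-z)^2(\log n-1)}2-\log\frac1z\Big]+\tilde O(\sqrt n)\Big).$$

The bracket is at least $1/3$ for $n^{-1/3}\le z\le1-1/\sqrt{\log n}$. To see this, use $\log(1/z)\le\frac13\log n$ for $z\le0.1$, and $\log(1/z)\le10(1-z)$ otherwise. Hence the permutations with $F\ge n^{2/3}$ contribute $\exp(-\Omega(n^{2/3}))$.

For $F<n^{2/3}$, the bound (14) is $\exp(\tilde O(\sqrt n))/n!$. By (R3), those which are not remote contribute $\exp(-\Omega(n^{0.55}))$. Finally, for remote $\pi$ we have $q_\pi r=\tilde O(1/n)$. Thus (13) with $r'=\max I$ is at most $e^{-k_0}/n!$. The sum of all contributions is less than $e^{-\sqrt n}$. □

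We now show that the local conditions at two remote permutations are almost independent.

LEMMA 6. *Let $\pi$ be remote and $\zeta=\zeta(\pi)$. For $r,r_\pi\in I$,*

$$\Pr\{A\in\mathcal L,\ \pi\text{ is locally optimal}\mid r,r_\pi\}\le(1+o(1))P_*^2e^{\tilde O(m)\zeta}.$$

*Proof.* Define $v',u'_{ij},y'_\tau,U'$ and $Z'_y$ from $b^\pi$ in place of $b$. Then $\pi$ is locally optimal exactly when $\langle A,y'_\tau\rangle\le0$ for all near $\tau$. By relabelling, $Z'_y$ has the same law as $Z_y$.

Take near $\sigma,\tau$ with $|\sigma|=k$ and $|\tau|=k'$. The definition of $\zeta$ gives

$$\langle v',\ell_\sigma\rangle=O(\zeta k/\sqrt n),\qquad\langle v,y'_\tau\rangle=\tilde O(\zeta k'/\sqrt n).\tag{15}$$

It also gives $|\langle u_{ij},u'_{ij'}\rangle|\le\zeta+\tilde O(1/n)$, while $\langle u_{ij},u'_{i'j'}\rangle=\tilde O(1/n)$ for $i\ne i'$. Hence

$$\langle\ell_\sigma,y'_\tau\rangle\le4\zeta|S(\sigma)\cap S(\tau)|+\tilde O(kk'/n).\tag{16}$$

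Since $q_\pi=\tilde O(n^{-1/2})$, we can write $A/|A|=c_1v+c_2v'+c_3\omega$. Here $c_1,c_2=\rho_*(1+O(\eta))$ and $c_3=1-\tilde O(1/n)$ are determined by $r,r_\pi$. The vector $\omega$ is independent of $r,r_\pi$ and uniform on the unit sphere orthogonal to $v,v'$.

As in (9), complete $\omega$ to a standard Gaussian vector $G=\chi\omega+g'$, now with $g'$ in the span of $v,v'$. With probability $1-o(1)$, independently of $A$, both $|\chi-\sqrt N|$ and $|g'|$ are at most $\log n$. By (4) and (15), the probability in the lemma is therefore at most

$$(1+o(1))\Pr\{Z_\ell\le\mu,\ Z'_y\le\mu\}\quad\text{for some }\mu=\mu_*+\tilde O(\zeta).\tag{17}$$

Let $G_1,G_2$ be jointly Gaussian standard vectors with $\mathbb EG_1G_2^T=5\zeta UU'^T$. This matrix has norm at most $15\zeta<1$. By (5),

$$\mathbb E\langle G_1,\ell_\sigma\rangle\langle G_2,y'_\tau\rangle\ge4\zeta|S(\sigma)\cap S(\tau)|-\tilde O(kk'/n).\tag{18}$$

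With further independent standard normal variables $g,g_1,g_2$, consider the two families

$$\big(\langle G,\ell_\sigma\rangle+\kappa|\sigma|g\big)_\sigma,\quad\big(\langle G,y'_\tau\rangle-\kappa|\tau|g\big)_\tau$$

and

$$\big(\langle G_1,\ell_\sigma\rangle+\kappa|\sigma|g_1\big)_\sigma,\quad\big(\langle G_2,y'_\tau\rangle+\kappa|\tau|g_2\big)_\tau.$$

Covariances within each of the two blocks are the same in both families. By (16) and (18), for a suitable $\kappa=\tilde O(n^{-1/2})$ the covariances between the blocks are no larger in the first family.

Let $\mu'=\mu+\kappa\log n$. The event in (17), together with $|g|\le\log n$, puts the first family below the thresholds $\mu'|\sigma|$ and $\mu'|\tau|$. By (G1), we may pass to the second family. Applying (G3) to $(G_1,g_1)$ and $(G_2,g_2)$, we bound (17) by

$$(1+o(1))\big(\Pr\{Z_\ell+\kappa g\le\mu'\}\Pr\{Z_y+\kappa g\le\mu'\}\big)^{1/(1+15\zeta)}.$$

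By (8), each of these probabilities is at most $(1+o(1))P_*e^{\tilde O(m)\zeta}$. By Lemma 2, the exponent costs a further factor of at most $P_*^{-30\zeta}=e^{\tilde O(m)\zeta}$. □

It remains to sum over the remote permutations. Here we average over the distances.

LEMMA 7. *There is a function $\Theta(D)\ge0$ with $\mathbb E\,\Theta(D^\circ)\le1+o(1)$ such that, for regular $D$ and all $\rho\in I$,*

$$\sum_{\pi\ \rm remote}\Pr\{A\in\mathcal L,\ \pi\text{ is locally optimal},\ \rho\le r\le r_\pi\le\max I\}\le\frac{\Theta(D)\,n!}2\big(P_*\Pr\{r\ge\rho\}\big)^2.$$

*Proof.* The density of $r$ is $\psi(r)=(1+o(1))\sqrt{N/(2\pi)}\,(1-r^2)^{(N-3)/2}$. For a permutation with overlap $q$ in (11), the joint density of its correlation $r'$ and of $r$ is

$$\frac{N-2}{2\pi\sqrt{1-q^2}}\Big(1-\frac{r^2+r'^2-2qrr'}{1-q^2}\Big)^{(N-4)/2}.$$

The expression in parentheses is at most $(1-r^2)(1-r'^2)+2qrr'-r^2r'^2$. So, for a remote permutation and $r,r'\in I$, the ratio of the joint density to $\psi(r)\psi(r')$ is at most $\exp(Nqrr'-Nr^2r'^2/2+o(1))$. Put

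$$\theta=\rho_*^2(1+n^{-1/3}),\qquad H_\pi=\exp\big(\theta\langle b,b^\pi\rangle-N\theta^2/2\big).$$

The ratio is at most $(1+o(1))H_\pi$ if $q\ge0$, and at most $1/n$ if $q<0$. Under the product density, the ordering $r\le r'$ contributes a factor $1/2$. By Lemma 6, the required inequality thus holds with

$$\Theta=\frac{1+o(1)}{n!}\sum_{\pi:\,F(\pi)<n^{2/3}}e^{M\zeta(\pi)}(H_\pi+1/n),\qquad M=\tilde O(m).$$

To bound $\mathbb EH_\pi$ we use the decomposition into orbits of pairs, following Wu, Xu and Yu (2023). Let $F_2=F(\pi^2)$. Different orbits contribute independent factors to $\exp(\theta\langle b,b^\pi\rangle)$.

There are $O(n^{2/3}F_2)$ orbits of length one, each with expected factor at most $e^{2\theta}$. There are at most $n(F_2+1)$ orbits of length two, each with expected factor $e^{\tilde O(\theta^2)}$. Together these contribute at most $e^{o(1)(1+F_2)}$.

An orbit of length $j\ge3$ contributes $\operatorname{tr}\mathcal T^j$, where $\mathcal T$ is the operator with kernel $e^{\theta st}$ on $L^2$ of the law of $b_{12}$. This kernel equals $1+\theta st+\tilde O(\theta^2)$ and has mean $1+\theta^2/2+\tilde O(\theta^3)$. Split the space into the constants and their orthogonal complement. The off-diagonal block has norm $\tilde O(\theta^2)$, and the block on the complement has Hilbert–Schmidt norm $\tilde O(\theta)$. Hence the largest eigenvalue is $1+\theta^2/2+\tilde O(\theta^3)$, and the squares of the others sum to $\tilde O(\theta^2)$. It follows that $\operatorname{tr}\mathcal T^j\le\exp(j\theta^2/2+j\tilde O(\theta^3))$.

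We have $\tilde O(N\theta^3)=o(1)$. This calculation, and the same one with $2\theta$, give

$$\mathbb EH_\pi\le e^{o(1)(1+F_2)},\qquad\mathbb EH_\pi^2\le e^{\tilde O(1)+o(1)F_2}.$$

Let $\zeta_0=(F(\pi)+1)/n+\eta$, so that $M\zeta_0=o(1)(1+F_2)$. Apply (2) with $t=\eta,2\eta,\dots$. Since $n\eta^2\sim e^{2.3\sqrt{\log n}}$, we obtain

$$\mathbb E[e^{2M\zeta};\zeta>\zeta_0]\le e^{2M\zeta_0}\exp(-e^{\sqrt{\log n}}).$$

Splitting at $\zeta_0$ and using the Cauchy–Schwarz inequality yields

$$\mathbb E\,e^{M\zeta(\pi)}(H_\pi+1/n)\le(1+o(1))e^{o(1)F_2}.$$

Finally, for a uniform permutation the joint factorial moments of the numbers of 1-cycles and 2-cycles are bounded by those of independent Poisson variables with means $1$ and $1/2$. So the average of $e^{sF_2}$ is at most $\exp(e^s-1+(e^{2s}-1)/2)$ for $s\ge0$. This tends to $1$ as $s\to0$. □

## 5. The generator

For $\rho>0$ define the convex cone $\mathcal L_\rho$ and its scaled measure by

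$$\mathcal L_\rho=\{A\in\mathcal L:\langle A,v\rangle\ge\rho|A|\},\qquad\Lambda(\rho)=n!\,\gamma(\mathcal L_\rho),$$

where $\gamma$ is the standard Gaussian measure. The input to the generator consists of $n$, $\nu$ and $\lambda>0$.

**Algorithm PLANT**

1. Draw the distances independently from $\nu$. If (R1) fails, stop with a failure.
2. For $\rho_j=\rho_*+j/n^2$, $j=-n,\dots,n$, estimate $\Lambda(\rho_j)$ within a factor $1\pm1/n$. Let $\rho$ be the largest $\rho_j$ whose estimate is at least $(1+1/n)\lambda$. If there is none, stop with a failure.
3. Draw $A=(a_{ij})$ from $\gamma$ conditioned on $\mathcal L_\rho$.
4. Draw a uniform permutation $p$ and set $w_{ij}:=-a_{p(i)p(j)}$. Stop with $(W,D,p)$.

We count operations on real numbers. For a convex body with a membership test and known inner and outer balls, two results are available. Its volume can be estimated to relative error $\varepsilon$ with failure probability $\delta$ (Dyer, Frieze and Kannan, 1991). A point can be sampled within total variation distance $\delta$ of uniform (Lovász and Vempala, 2006). The running times are polynomial in the dimension, the ratio of the radii, $1/\varepsilon$ and $\log(1/\delta)$.

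PROPOSITION 1. *PLANT can be implemented in polynomial time, with total error at most $2^{-n}$ in Steps 2 and 3.*

*Proof.* Give the arc $(i,j)$ the weight $\langle A,u_{ij}-u_{ii}\rangle$. Permutations and closed walks both decompose into cycles. So $A\in\mathcal L$ exactly when no closed walk with at most $k_0$ arcs has positive weight, which can be tested by dynamic programming.

By (4), the intersection of $\mathcal L_{\rho_j}$ with the unit ball contains the ball of radius $1/n$ about $v/2$. Since $\mathcal L_{\rho_j}$ is a cone, its Gaussian measure is the relative volume of this intersection. For Step 3, take the direction of a uniform point of the intersection, and give it the length of an independent standard Gaussian vector. □

Now we state the main result.

THEOREM 1. *Fix $\lambda>0$, and let $(W^\circ,D^\circ,p^\circ)$ be as in Definition 1. As $n\to\infty$, the output $(W,D,p)$ of PLANT has the following properties.*

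*(a) With probability at least $1-\lambda/2-o(1)$, the permutation $p$ is the unique optimal solution of $(W,D)$.*

*(b) For every measurable set $\mathcal E$ of triples,*

$$\Pr\{(W,D,p)\in\mathcal E,\ p\text{ is the unique optimum}\}\le\frac1\lambda\Pr\{(W^\circ,D^\circ,p^\circ)\in\mathcal E\}+2^{-n}.$$

*(c) The total variation distance between $(W,D)$ and $(W^\circ,D^\circ)$ is at most $1/(2\sqrt\lambda)+o(1)$. With probability $1-o(1)$, the solution $p$ has $K\le n^{-1/2+o(1)}$.*

Parts (a) and (b) are intended for small $\lambda$, and part (c) for large $\lambda$.

*Proof.* Let $D$ satisfy (R1), and let $|\rho-\rho_*|\le1/n$. For a standard Gaussian $A$, the formula for $\psi$ gives

$$\Pr\{r\ge\rho\}=e^{-N\rho^2/2+\tilde O(1)},\qquad\Pr\{r>\max I\}\le e^{-k_0}\Pr\{r\ge\rho\}.$$

By Lemmas 2 and 4,

$$\Lambda(\rho)=(1+o(1))\,n!\,P_*\Pr\{r\ge\rho\}.\tag{19}$$

Consequently $\log\Lambda(\rho_*\mp1/n)=\pm(1+o(1))\sqrt{n\log n}$. Also $\psi(r+n^{-2})/\psi(r)=1-o(1)$ on $I$, so consecutive values $\Lambda(\rho_j)$ have ratio $1+o(1)$. When its estimates are correct, Step 2 therefore finds $\rho$ with

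$$\lambda\le\Lambda:=\Lambda(\rho)\le(1+o(1))\lambda.\tag{20}$$

By Proposition 1 we may assume, at a cost of $2^{-n}$, that (20) holds and Step 3 is exact.

Given $D$ and $\rho$, the pair $(W,p)$ has density at most $1/\Lambda$ with respect to the product of $\gamma$ and counting measure. The pair $(W^\circ,p^\circ)$, given $D^\circ=D$, has density $1$ wherever the permutation is the unique optimum. Step 1 draws $D$ from the law of $D^\circ$. This proves (b).

For (a), Lemma 1 allows us to assume that $D$ is regular. Step 4 is a relabelling, so $p$ is optimal exactly when the identity maximizes $r_\pi$. Let $\mathcal G$ be the set of $A\in\mathcal L_\rho\cap\mathcal Y$ for which $r\in I$ and the conclusion of Lemma 5 holds. Since $e^{-\sqrt n}=o(P_*)$, Lemmas 4 and 5 give

$$\gamma(\mathcal G)=(1-o(1))\gamma(\mathcal L_\rho).\tag{21}$$

Let $X(A)$ count the locally optimal $\pi\ne{\rm id}$ with $r_\pi\ge r$. Ties have measure zero. Thus, for almost every $A\in\mathcal G$, each such $\pi$ is remote and has $r_\pi\in I$. Lemma 7 and (19) give

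$$n!\int_{\mathcal G}X\,d\gamma\le(1+o(1))\,\Theta(D)\Lambda^2/2.\tag{22}$$

A global optimum is locally optimal, so $X=0$ implies that the identity is the unique optimum. By (20)–(22), the conditional probability that this fails is at most $(1+o(1))\Theta(D)\lambda/2+o(1)$. Averaging over $D$ proves (a).

For (c), let $R(W)$ count the permutations $p$ for which the matrix $A$ determined by $a_{p(i)p(j)}=-w_{ij}$ belongs to $\mathcal G$. By (21), $\int R\,d\gamma=(1-o(1))\Lambda$, and the density of the generated $W$ differs from $R/\Lambda$ by $o(1)$ in $L^1(\gamma)$. All counted permutations are locally optimal. Counting each pair from its worse member, we see that $\int\binom R2d\gamma$ is at most the left side of (22). Hence

$$\int(R/\Lambda-1)^2d\gamma\le1/\lambda+(1+o(1))\Theta(D)-1+o(1).$$

Averaging over regular $D$ and applying the Cauchy–Schwarz inequality gives the bound on total variation.

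Finally, on $\mathcal G$ both $r$ and $\max_\pi r_\pi$ lie in $I$. The average of $r_\pi$ over all $\pi$ has absolute value at most $|\sum_eb_e|/(\sqrt N|b|)$, which is $\tilde O(1/n)$ with probability $1-o(1)$. Thus $K=O(\eta)$. □

COROLLARY. *Fix $0<\lambda<1$, an arbitrary randomized algorithm, a time limit and a target $K_0\ge0$. Suppose that, on instances from PLANT, the algorithm attains $K\le K_0$ within the time limit with probability $s$. Then it does so on the random instances of Definition 1 with probability at least $\lambda(s-\lambda/2)-o(1)$.*

*Proof.* By (a), with probability at least $s-\lambda/2-o(1)$ the algorithm succeeds and $p$ is the unique optimum. Apply (b) for each fixed choice of the algorithm's random bits, and average. □

REMARK 1. Letting $\lambda$ tend to zero sufficiently slowly makes $p$ optimal with probability $1-o(1)$, while the factor in (b) grows as slowly as desired. Letting $\lambda$ tend to infinity sufficiently slowly gives instances which are statistically indistinguishable from random ones, together with a nearly optimal solution.

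REMARK 2. Gaussian distances can be treated by conditioning each standardized entry to have absolute value at most $\frac12\log n$. This multiplies the right side of (b) by $1+o(1)$.

REMARK 3. Adding a constant to all flows, or to all distances, changes neither the optimum nor $K$. So the flows can be made nonnegative, and the distances can be made rectilinear in dimension $n+N$. To see the latter, let $\delta_S$ denote the cut semimetric of a set $S$. The indicator of the pair $\{i,j\}$ is $(\delta_{\{i\}}+\delta_{\{j\}}-\delta_{\{i,j\}})/2$, and both $\sum_i\delta_{\{i\}}$ and $\sum_{i<j}\delta_{\{i,j\}}$ are constant on pairs. Hence $D$ plus a large constant is a nonnegative combination of these cuts.

## 6. Conclusions

For Gaussian flows and independent, identically distributed, bounded distances, we have shown how to generate QAP instances whose planted solution is optimal with probability arbitrarily close to one. Their distribution is dominated, on that event, by a constant multiple of the random model. A heuristic therefore cannot perform well on them without also performing well on a constant fraction of random instances.

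The error terms in our analysis tend to zero very slowly, and the running time is a polynomial of high degree. We have made no computational experiments and make no claim for the sizes used in current benchmarks.

Three questions remain open. The first is whether exact optimality and vanishing total variation distance can be achieved together. The second is whether Gaussian flows can be replaced by the uniform flows of Taillard (1991). The third is whether a similar generator exists for distances on a planar grid, where condition (R1) fails.

## References

Achlioptas, D. and Coja-Oghlan, A. (2008), Algorithmic Barriers from Phase Transitions, *Proc. 49th IEEE Symposium on Foundations of Computer Science*, 793–802.

Cyganski, D., Vaz, R.F. and Virball, V.G. (1994), Quadratic Assignment Problems Generated with the Palubetskis Algorithm Are Degenerate, *IEEE Transactions on Circuits and Systems I* 41, 481–484.

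Du, H., Gong, S. and Huang, R. (2023), The Algorithmic Phase Transition of Random Graph Alignment Problem, arXiv:2307.06590.

Dyer, M., Frieze, A. and Kannan, R. (1991), A Random Polynomial-Time Algorithm for Approximating the Volume of Convex Bodies, *J. ACM* 38, 1–17.

Ganassali, L. (2022), Sharp Threshold for Alignment of Graph Databases with Gaussian Weights, *Proceedings of Machine Learning Research* 145, 314–335.

Juels, A. and Peinado, M. (2000), Hiding Cliques for Cryptographic Security, *Designs, Codes and Cryptography* 20, 269–280.

Krzakala, F. and Zdeborová, L. (2009), Hiding Quiet Solutions in Random Constraint Satisfaction Problems, *Physical Review Letters* 102, 238701.

Li, Y. and Pardalos, P.M. (1992), Generating Quadratic Assignment Test Problems with Known Optimal Permutations, *Computational Optimization and Applications* 1, 163–184.

Lovász, L. and Vempala, S. (2006), Hit-and-Run from a Corner, *SIAM J. on Computing* 35, 985–1005.

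Mandrà, S., Munoz-Bauza, H., Mossi, G. and Rieffel, E.G. (2023), Generating Hard Ising Instances with Planted Solutions Using Post-Quantum Cryptographic Protocols, arXiv:2308.09704.

Nelson, E. (1973), The Free Markoff Field, *J. of Functional Analysis* 12, 211–227.

Palubeckis, G. (1988), A Generator of Quadratic Assignment Test Problems with Known Optimal Solution, *U.S.S.R. Computational Mathematics and Mathematical Physics* 28, 97–98.

Palubeckis, G. (1999), Generating Hard Test Instances with Known Optimal Solution for the Rectilinear Quadratic Assignment Problem, *J. of Global Optimization* 15, 127–156.

Palubeckis, G. (2000), An Algorithm for Construction of Test Cases for the Quadratic Assignment Problem, *Informatica* 11, 281–296.

Prékopa, A. (1973), On Logarithmic Concave Measures and Functions, *Acta Scientiarum Mathematicarum (Szeged)* 34, 335–343.

Slepian, D. (1962), The One-Sided Barrier Problem for Gaussian Noise, *Bell System Technical J.* 41, 463–501.

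Taillard, E. (1991), Robust Taboo Search for the Quadratic Assignment Problem, *Parallel Computing* 17, 443–455.

Wu, Y., Xu, J. and Yu, S.H. (2022), Settling the Sharp Reconstruction Thresholds of Random Graph Matching, *IEEE Transactions on Information Theory* 68, 5391–5417.

Wu, Y., Xu, J. and Yu, S.H. (2023), Testing Correlation of Unlabeled Random Graphs, *Annals of Applied Probability* 33, 2519–2558.
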